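# Memoryless recovery beyond Bayes and Petz

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayes' rule retrieves the input of a noisy process with an error bounded by the loss of relative entropy to the prior. We ask which other maps keep this guarantee when they are applied independently to many, possibly correlated, systems. For finite systems and full-rank priors, the answer is governed by one matrix inequality, which we call dominance: the forth-and-back map is detailed balanced and lies above that of Bayes, or Petz, in the positive semidefinite order. Dominance is necessary and sufficient for classical maps, with the error measured by relative entropy or by fidelity. It is also necessary and sufficient for quantum channels with a maximally mixed prior, with the error measured by fidelity. For general quantum priors we consider families of retrievals that cover every channel, contain the identity and are closed under tensor products. The dominant maps form the largest such family obeying the fidelity bound on states that commute with the prior. On all other states they obey it up to a modular rotation. In particular, the five principles of state retrieval of Surace and Scandi follow from an entropy inequality. Finally, with idle ancillas allowed, the tensor powers of the Petz map obey the quantum relative entropy bound exactly when the channel is covariant, whereas every invertible channel mixed with enough replacement noise has some retrieval that obeys it.

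## 1 Introduction

A noisy evolution generally has no physical inverse, so undoing it involves a choice. For a stochastic matrix $\Phi$ and a prior $\pi$, with $\sigma=\Phi\pi$, the customary choice is the Bayes reverse

$$
(\tilde\Phi_B)_{i,j}=\frac{\Phi_{j,i}\,\pi_i}{\sigma_j}. \tag{1}
$$

It comes with a guarantee that holds for every input $\rho$ [2]. With $\tilde\Phi=\tilde\Phi_B$,

$$
D(\rho\|\tilde\Phi\Phi\rho)\le \Delta(\rho):=D(\rho\|\pi)-D(\Phi\rho\|\sigma), \tag{2}
$$

where $D$ is the relative entropy. For the fidelity $F(\rho,\eta)=\|\sqrt\rho\sqrt\eta\|_1^2$ one has $-\log F\le D$, so Eq. (2) implies

$$
-\log F(\rho,\tilde\Phi\Phi\rho)\le\Delta(\rho). \tag{3}
$$

The quantum counterpart of Eq. (1) is the Petz map [3]. Following Fawzi and Renner [4], Eq. (3) was established for suitable rotations of this map and for their averages [5–8]. The unrotated map can violate Eq. (3) [9], and Eq. (2) can fail for every recovery channel [10]. In special cases, such as unital channels [11] and Davies semigroups [12], the Petz map does obey Eq. (2).

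The positive results above build particular recoveries out of the Petz map. They do not describe the set of all maps with the same guarantee. Known necessary conditions for recoverability concern a given state [13]. The recent uniqueness theorem for the Petz map [14], which answers a question of Ref. [15], rests on consistency under composition and makes no reference to the quality of the recovery.

Surace and Scandi [1] proposed that a much wider class of maps is suitable for retrieving a state. Their main requirements are that $\tilde\Phi\Phi$ be detailed balanced and have non-negative spectrum. They motivated these by time symmetry and by geometry, selected the map of largest determinant, and found numerically that it can improve on Bayes' rule for every input.

Here we show that their class is the one singled out by Eqs. (2) and (3), provided that the spectral condition $\tilde\Phi\Phi\succeq0$ is sharpened to $\tilde\Phi\Phi\succeq\tilde\Phi_B\Phi$, and that the guarantee is required for every number of copies. This is an equivalence for each classical map (Theorem 1). For Eq. (3), it is also an equivalence for each quantum channel with a maximally mixed prior (Theorems 2 and 3). For arbitrary quantum priors we obtain an equivalence for families closed under tensor products, tested on states that commute with the prior (Theorem 4). Lastly, we determine when the tensor powers of the Petz map obey Eq. (2) in the presence of ancillas, and we exhibit channels for which they fail while another retrieval succeeds (Theorem 5).

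### 1.1 Rationale

If the noise acts independently on many systems, it is natural to retrieve each of them separately. The input may nonetheless be correlated, and this makes the guarantee demanding.

Close to the prior, Eq. (2) says that the quadratic form of $\tilde\Phi\Phi$ is at least half that of $\tilde\Phi_B\Phi$. For one copy this is a mild condition. On $n$ copies the values of both forms are raised to the $n$-th power, while the factor one half stays the same. A complex number whose powers all have non-negative real part is itself non-negative, and this produces detailed balance. Taking $n$-th roots then removes the factor one half.

The converse is less expected: a condition found by expanding around the prior controls states arbitrarily far from it. The reason is that detailed balance allows one to bound a bilinear expression in two positive matrices by a quadratic expression in their geometric mean.

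In the quantum case a non-uniform prior generates a time evolution, and states commuting with the prior only probe time averages. We recover the missing information with ancillas that act as clocks, a device familiar from the study of reference frames [16].

## 2 Characterisation of classical retrieval

### 2.1 General requirements

All systems are finite, $d$ denotes the input dimension, and $S$ is the entropy. The prior $\pi$ has full rank, and we restrict the output to the support of $\sigma$. We also use $D$ with an unnormalised second argument, for which data processing remains valid.

A *triple* $(\pi,\Phi,\tilde\Phi)$ consists of a prior and two stochastic maps with $\tilde\Phi\sigma=\pi$. The last condition costs nothing, since Eq. (3) at $\rho=\pi$ forces it. Triples are tensored component by component. We write

$$
K=\tilde\Phi\Phi,\qquad K_B=\tilde\Phi_B\Phi,\qquad \langle x,y\rangle_\pi=\sum_i\frac{\bar x_iy_i}{\pi_i}.
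$$

The Bayes reverse is the adjoint of $\Phi$ for these scalar products, so $\langle x,K_Bx\rangle_\pi=\|\Phi x\|^2_\sigma$.

In this notation the principles of Ref. [1] read:

1. $\tilde\Phi$ is a physical map.
2. If $\Phi$ is a permutation (or a unitary), then $\tilde\Phi=\Phi^{-1}$.
3. $K\pi=\pi$.
4. $K$ is detailed balanced, that is, self-adjoint for $\langle\cdot,\cdot\rangle_\pi$.
5. The eigenvalues of $K$ are non-negative.

**Definition.** A triple is *dominant* if, for every complex $x$, the number $\langle x,Kx\rangle_\pi$ is real and

$$
\langle x,Kx\rangle_\pi\ge\|\Phi x\|_\sigma^2 . \tag{4}
$$

Equivalently, $K$ is self-adjoint and $K\succeq K_B$. This is a linear matrix inequality in $\tilde\Phi$, and the Bayes reverse saturates it.

Dominance implies all five principles. For principle 2, note that a self-adjoint stochastic map satisfies $K\preceq\mathrm{id}$, while $K_B=\mathrm{id}$ for a permutation. Tensor products of dominant triples are dominant, because tensor products preserve the order between positive semidefinite operators.

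### 2.2 Quality of the retrieval

**Theorem 1.** *For a classical triple the following are equivalent:*

*(a) the triple is dominant;*

*(b) every tensor power of the triple obeys Eq. (2) on all inputs;*

*(c) every tensor power of the triple obeys Eq. (3) on all inputs.*

*Proof.* (a)⇒(b). Since tensor powers are dominant, it suffices to treat one copy. By lower semicontinuity we may take $\rho>0$, and then $K\rho>0$.

The matrix $Z_{ij}=K_{ij}/\pi_i$ is symmetric with non-negative entries. We symmetrise in $i$ and $j$, as in the Donsker–Varadhan formula for reversible chains [17]. For any $x>0$ this gives

$$
\sum_{i,j}Z_{ij}\,\frac{x_i^2}{\rho_i}\,\rho_j\ \ge\ \sum_{i,j}Z_{ij}x_ix_j\ \ge\ \|\Phi x\|_\sigma^2 . \tag{5}
$$

Choose $x_i=\rho_i\sqrt{\pi_i/(K\rho)_i}$, so that the left side equals one. Jensen's inequality with weights $\Phi\rho$, followed by data processing, yields

$$
0\ge\log\|\Phi x\|^2_\sigma\ge D(\Phi\rho\|\sigma)-2D(\Phi\rho\|\Phi x)\ge D(\Phi\rho\|\sigma)-2D(\rho\|x).
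$$

Since $2D(\rho\|x)=D(\rho\|\pi)-D(\rho\|K\rho)$, this is Eq. (2).

(b)⇒(c) follows from $-\log F\le D$.

(c)⇒(a). Let $\rho>0$ have rational entries, and let $n$ be such that $n\rho$ has integer entries. Let $u$ be uniform on the set $T$ of strings of length $n$ with empirical distribution $\rho$. The standard bounds $(n+1)^{-d}e^{nS(\rho)}\le|T|\le e^{nS(\rho)}$ [18] give $u\le(n+1)^d\rho^{\otimes n}$, and hence

$$
F(u,K^{\otimes n}u)\le (K^{\otimes n}u)(T)\le(n+1)^d\,e^{-nD(\rho\|K\rho)}. \tag{6}
$$

Every marginal of $u$ equals $\rho$. Subadditivity of the entropy therefore gives $D(\Phi^{\otimes n}u\|\sigma^{\otimes n})\ge nD(\Phi\rho\|\sigma)$, so that

$$
\Delta(u)\le n\Delta(\rho)+d\log(n+1). \tag{7}
$$

Apply Eq. (3) to $u$ and let $n\to\infty$. We obtain $D(\rho\|K\rho)\le\Delta(\rho)$, that is, $D(\Phi\rho\|\sigma)\le\sum_i\rho_i\log[(K\rho)_i/\pi_i]$. By Jensen's inequality and continuity, for all $\rho>0$,

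$$
D(\Phi\rho\|\sigma)\le\log\langle\rho,K\rho\rangle_\pi . \tag{8}
$$

Now put $\rho=\pi+\varepsilon x$, with $x$ real and $\sum_ix_i=0$. At order $\varepsilon^2$, Eq. (8) gives $2\langle x,Kx\rangle_\pi\ge\|\Phi x\|_\sigma^2$. Adding $a\pi$ to $x$ adds $2a^2$ on the left and $a^2$ on the right, so this holds for every real $x$.

The same argument applies to the $k$-th tensor power of the triple. For complex $x$, we use it on the real and imaginary parts of $x^{\otimes k}$ and find

$$
2\,\mathrm{Re}\big(\langle x,Kx\rangle_\pi^{\,k}\big)\ge\|\Phi x\|_\sigma^{2k}\qquad\text{for all }k .
$$

Thus $\langle x,Kx\rangle_\pi$ is real and non-negative. Taking $k$-th roots gives Eq. (4). ∎

Among all maps that obey Eq. (2) on every number of copies, the Bayes reverse therefore has the smallest forth-and-back map.

## 3 Quantum retrieval maps

From now on $\Phi$ and $\tilde\Phi$ are completely positive and trace preserving. As in Ref. [1], set $\mathbb J_\pi(X)=\sqrt\pi X\sqrt\pi$, and define

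$$
\langle X,Y\rangle_\pi=\mathrm{Tr}[X^\dagger\,\mathbb J_\pi^{-1}(Y)].
$$

We denote adjoints for these scalar products by a star. The Petz map is $\tilde\Phi_P=\Phi^*=\mathbb J_\pi\Phi^\dagger\mathbb J_\sigma^{-1}$, and we put $K_P=\tilde\Phi_P\Phi$. Dominance is again defined by Eq. (4), and the remarks that follow the definition remain valid.

The prior generates the modular flow $X_t=\pi^{it}X\pi^{-it}$. A matrix is *stationary* if it commutes with $\pi$. We write

$$
\Phi_t(X)=\sigma^{-it}\,\Phi(X_t)\,\sigma^{it},
$$

and call $\Phi$ *covariant* if $\Phi_t=\Phi$ for all $t$. The same notation applies to $K$, with $\pi$ in place of $\sigma$. The rotated Petz maps are the channels $\Phi_t^*$. When $\pi=\mathbb 1/d$, every state is stationary and $K$ is covariant, whatever the channel $\Phi$.

### 3.1 Quality of the retrieval

**Theorem 2.** *A dominant quantum triple has the following properties.*

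*(i) Eq. (3) holds for every stationary state.*

*(ii) For every state $\rho$,*

$$
-\log\sup_{t\in\mathbb R}F(\rho_t,K\rho_t)\le\Delta(\rho). \tag{9}
$$

*In particular, if $K$ is covariant, Eq. (3) holds for every state.*

*(iii) For every pure stationary state $\psi$, one has $F(\psi,K\psi)\ge F(\psi,K_P\psi)$.*

We use two known facts. The first is Alberti's formula [19],

$$
F(\rho,\eta)=\inf_{M>0}\mathrm{Tr}[M\eta]\,\mathrm{Tr}[M^{-1}\rho].
$$

The second is the Lie–Trotter limit of Araki's inequality [20]: for $A,B>0$, one has $\mathrm{Tr}\,e^{2\log A+2\log B}\le\mathrm{Tr}[(AB)^2]$. Together with the Gibbs variational principle it gives, for every state $\omega$,

$$
\log\mathrm{Tr}[(AB)^2]\ge S(\omega)+2\,\mathrm{Tr}[\omega(\log A+\log B)]. \tag{10}
$$

*Proof.* We prove a stronger form of (i). For every stationary state $\rho$ and every state $\omega$,

$$
-\log F(\rho,K\rho)\le\Delta(\omega)+2D(\omega\|\rho). \tag{11}
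$$

Replacing $\rho$ by $(1-\varepsilon)\rho+\varepsilon\pi$ and letting $\varepsilon\to0$, we may assume $\rho>0$.

Fix $M>0$ and put $N=\mathbb J_\pi(M)$. Let $X$ be the geometric mean of $\rho$ and $N$, that is, the positive definite solution of $X\rho^{-1}X=N$. We bound the two factors in Alberti's formula separately.

The map $Z=\mathbb J_\pi^{-1}K$ is completely positive and Hilbert–Schmidt self-adjoint. By the Schur complement criterion and complete positivity, both matrices

$$
\begin{pmatrix}Z(\rho)&Z(X)\\ Z(X)&Z(N)\end{pmatrix},\qquad
\begin{pmatrix}N&-X\\-X&\rho\end{pmatrix}
$$

are positive semidefinite. The trace of their product is therefore non-negative, and it equals $2\,\mathrm{Tr}[NZ(\rho)]-2\,\mathrm{Tr}[XZ(X)]$. This gives the quantum version of Eq. (5):

$$
\mathrm{Tr}[M\,K\rho]=\mathrm{Tr}[NZ(\rho)]\ge\langle X,KX\rangle_\pi\ge\|\Phi X\|^2_\sigma .
$$

Apply Eq. (10) with $A=\Phi X$, $B=\sigma^{-1/2}$ and the state $\Phi\omega$, and then use data processing:

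$$
\log\mathrm{Tr}[M\,K\rho]\ge D(\Phi\omega\|\sigma)-2D(\Phi\omega\|\Phi X)\ge D(\Phi\omega\|\sigma)-2D(\omega\|X). \tag{12}
$$

For the second factor put $Y=\sqrt\rho X^{-1}\sqrt\rho$. Since $\rho$ commutes with $\pi$,

$$
\mathrm{Tr}[M^{-1}\rho]=\mathrm{Tr}[\pi Y^2]\ge\mathrm{Tr}[(\sqrt\pi\,Y)^2]=\mathrm{Tr}[(\rho\sqrt\pi\,X^{-1})^2],
$$

where the middle step is the Cauchy–Schwarz inequality. Eq. (10) with $A=\rho\sqrt\pi$ and $B=X^{-1}$ now gives

$$
\log\mathrm{Tr}[M^{-1}\rho]\ge2D(\omega\|X)-2D(\omega\|\rho)-D(\omega\|\pi). \tag{13}
$$

The matrix $X$ cancels from the sum of Eqs. (12) and (13). The infimum over $M$ yields Eq. (11), and $\omega=\rho$ yields (i).

Statement (ii) is derived from Eq. (11) in Appendix A. For (iii), if $\pi\psi=c\psi$ then $F(\psi,K\psi)=c\langle\psi,K\psi\rangle_\pi$, and likewise for $K_P$. The claim follows from Eq. (4). ∎

### 3.2 Necessity of the principles

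An *extension* of a triple is a triple of the form

$$
(\pi^{\otimes n}\otimes\tau,\ \Phi^{\otimes n}\otimes\mathrm{id},\ \tilde\Phi^{\otimes n}\otimes\mathrm{id}),
$$

where $\tau$ is a full-rank state of a finite, possibly trivial, ancilla. Tensor powers of extensions are extensions.

**Lemma 1.** *If all tensor powers of a triple obey Eq. (3) on stationary states, then Eq. (8) holds for all full-rank stationary states.*

*Proof.* Work in a common eigenbasis of $\rho$ and $\pi$, and first let $\rho$ have rational eigenvalues. Let $\Pi$ project onto the span of the strings in $T$. The state $u=\Pi/\mathrm{Tr}\,\Pi$ is stationary, and $F(u,\eta)\le\mathrm{Tr}[\Pi\eta]$ for every state $\eta$.

Hence Eq. (6) holds with $K\rho$ replaced by its diagonal, and Eq. (7) is unchanged. Since $\langle\rho,K\rho\rangle_\pi$ depends only on that diagonal, Eq. (8) follows as before. ∎

**Lemma 2.** *Suppose that every extension of a triple satisfies Eq. (8) on full-rank stationary states. Then $K$ is self-adjoint and positive semidefinite, the superoperator traces satisfy $\mathrm{Tr}\,K\ge\mathrm{Tr}\,K_P$, and for all Hermitian $X$*

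$$
\sup_t\,\langle X_t,KX_t\rangle_\pi\ge\|\Phi X\|_\sigma^2 . \tag{14}
$$

*For $\pi=\mathbb 1/d$, extensions with a trivial ancilla suffice.*

The proof is given in Appendix B.

**Theorem 3.** *Consider a quantum triple.*

*(i) If all its extensions obey Eq. (3) on stationary states, then it satisfies principles 1–5.*

*(ii) Suppose that $K$ is covariant. Then all extensions obey Eq. (3) on all states if and only if the triple is dominant.*

*(iii) Suppose that $\pi=\mathbb 1/d$. Then all tensor powers obey Eq. (3) on all states if and only if the triple is dominant.*

*Proof.* Principles 1 and 3 are part of the definition of a triple. Lemmas 1 and 2 give principles 4 and 5. For unitary $\Phi$ they also give $\mathrm{Tr}\,K\ge\mathrm{Tr}\,\mathrm{id}$. Since $K\preceq\mathrm{id}$, this forces $K=\mathrm{id}$, which is principle 2.

If $K$ is covariant, the left side of Eq. (14) is $\langle X,KX\rangle_\pi$. As $K$ is self-adjoint and preserves Hermiticity, the inequality extends to complex $X$. This proves necessity in (ii) and (iii). Sufficiency is Theorem 2(ii) applied to the extensions. ∎

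There are many inequivalent notions of quantum detailed balance, and Ref. [1] notes that the choice of $\mathbb J_\pi$ is partly arbitrary. The hypothesis of Theorem 3(i) mentions no scalar product, yet it forces the detailed balance condition associated with $\mathbb J_\pi$.

### 3.3 Petz' map

For some channels there is no freedom left. Call $\Phi$ a *coarse-graining* if there is a channel $\Lambda$ such that $Q=\Phi\Lambda$ is the $\langle\cdot,\cdot\rangle_\sigma$-orthogonal projection onto the range of $\Phi$.

A partial trace is a coarse-graining: $\Lambda$ appends a fixed state, and $Q=\mathrm{id}$. So is a projective measurement whose outcome is written in a basis: $\Lambda$ reads the outcome and prepares a state that produces it with certainty, and $Q$ is the dephasing in that basis.

**Observation.** *If $\Phi$ is a coarse-graining and the triple satisfies the hypothesis of Lemma 2, then $K=K_P$.*

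*Proof.* By Lemma 2, $K=K^*=\Phi^*\tilde\Phi^*$. Since $\Phi=Q\Phi=\Phi\Lambda\Phi$, we have

$$
K=K\Lambda\Phi=\Phi^*\,\Theta\,\Phi,\qquad \Theta:=Q\,\tilde\Phi^*\Lambda\,Q .
$$

The map $\tilde\Phi^*$ is the Petz map of $\tilde\Phi$, so $\Theta$ is a channel. It is self-adjoint, because $\Theta=Q\Theta Q$ and $\langle\Phi X,\Theta\Phi Y\rangle_\sigma=\langle X,KY\rangle_\pi$. The eigenvalues of a channel have modulus at most one, so $\Theta\preceq\mathrm{id}$ and $K\preceq K_P$. Together with $\mathrm{Tr}\,K\ge\mathrm{Tr}\,K_P$, this gives equality. ∎

A partial trace is surjective. Hence, for a partial trace and any full-rank prior, *the unrotated Petz map is the only channel whose extensions all obey Eq. (3) on stationary states*. This characterisation involves a single channel and a single prior, and it assumes neither involutivity nor a rule for sequential composition.

### 3.4 Case studies

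**Generic channels.** Let $d\ge2$, and let $\Phi$ be invertible as a linear map, with a positive definite Choi matrix. The Choi matrix of $\tilde\Phi_P$ is then positive definite too, so

$$
\tilde\Phi=(1-c)\,\tilde\Phi_P+c\,\Phi^{-1}
$$

is a channel for small $c>0$. Its forth-and-back map is $(1-c)K_P+c\,\mathrm{id}\succeq K_P$. A generic channel between systems of equal dimension thus has a continuum of dominant retrievals.

**Leaving the system alone.** Suppose that $\Phi\pi=\pi$ and that $\Phi$ is self-adjoint with non-negative spectrum. Ref. [1] shows that the identity then maximises the determinant. It is also dominant, since $\Phi\succeq\Phi^2=K_P$. For such classical maps Theorem 1 gives $D(\rho\|\Phi\rho)\le\Delta(\rho)$. Unlike the argument for semigroups in Ref. [12], this does not require $\Phi$ to have a physical square root.

A quantum example is the Lüders channel $\Phi(\rho)=\sum_k\sqrt{E_k}\,\rho\sqrt{E_k}$ of an arbitrary POVM, with $\pi=\mathbb 1/d$. Theorem 2 bounds the disturbance of every state by the entropy produced:

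$$
F(\rho,\Phi\rho)\ge e^{S(\rho)-S(\Phi\rho)} .
$$

Here the fidelity cannot be replaced by the relative entropy. Take $E_1=\mathrm{diag}(1,\tfrac12,0)$, $E_2=\mathbb 1-E_1$, and the pure state $\psi$ with vector proportional to $(1,1,1)$. The support of $\Phi\psi$ is spanned by $(\sqrt2,1,0)$ and $(0,1,\sqrt2)$, so $D(\psi\|\Phi\psi)=\infty$.

**The largest determinant.** Take a qubit with $\pi=\mathbb 1/2$, and the Pauli channel with Bloch matrix $A=\mathrm{diag}(1-2\varepsilon,\varepsilon,-\varepsilon)$, where $0<\varepsilon<1/3$. A map satisfying principles 1–5 is unital, and its Bloch matrix $B$ satisfies $BA\succeq0$.

For $\det(BA)>0$ we need $\det B<0$. The complete positivity conditions [21] then say that the singular values of $B$ sum to at most one. So $|\det B|\le1/27$, with equality only if $3B$ is orthogonal. By uniqueness of the polar decomposition, the maximiser is $B=\mathrm{diag}(1,1,-1)/3$, which is a channel.

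This map is not dominant, since $(1-2\varepsilon)/3<(1-2\varepsilon)^2$. On the pure state along the first axis, as $\varepsilon\to0$, its fidelity tends to $2/3$. In the same limit the fidelity of the Petz map tends to one and $\Delta$ tends to zero. The improvement on every state seen in the examples of Ref. [1] is therefore not general. Adding Eq. (4) to the constraints keeps the maximisation convex and restores the guarantees of Theorem 2.

## 4 Dominance from physical principles

We now remove the assumption of covariance from the characterisation. To do so, we let the system be accompanied by others that undergo their own noise and their own retrieval. Following the normalisation and tensor product requirements of Ref. [2], we call a family of quantum triples a *retrieval scheme* if:

- every pair $(\pi,\Phi)$ occurs in at least one triple;
- $(\tau,\mathrm{id},\mathrm{id})$ belongs to the family for every prior $\tau$;
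- the family is closed under tensor products.

The dominant triples form a retrieval scheme, since they include all Petz maps.

**Theorem 4.** *For a retrieval scheme the following are equivalent:*

*(a) all its triples are dominant;*

*(b) all its triples obey Eq. (3) on stationary states;*

*(c) all its triples obey Eq. (9) on all states;*

*(d) all its triples retrieve every pure stationary state with fidelity at least that of the Petz map.*

*The dominant triples therefore form the largest scheme with any of these properties.*

*Proof.* By Theorem 2, (a) implies the other statements, and clearly (c) implies (b). We first show that (b) and (d) each imply Eq. (8), for every triple in the scheme and every full-rank stationary $\rho$.

For (b) this is Lemma 1. For (d), write $\rho=\sum_ip_i|i\rangle\langle i|$ in an eigenbasis of $\pi$, and let $\tau\propto\pi^{-1}$. The scheme contains the triple in which a system with prior $\tau$ is discarded and $\tau$ is prepared again. Tensor it with the given triple.

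The purification $\sum_i\sqrt{p_i}\,|ii\rangle$ is an eigenvector of $\pi\otimes\tau$. The joint forth-and-back map sends it to $K\rho\otimes\tau$, and that of Petz sends it to $K_P\rho\otimes\tau$. Thus (d) reads $\langle\rho,K\rho\rangle_\pi\ge\|\Phi\rho\|_\sigma^2$. By Eq. (10), the right side is at least $e^{D(\Phi\rho\|\sigma)}$.

In both cases Lemma 2 and the Observation now apply to every triple in the scheme. It remains to remove the supremum from Eq. (14). Fix a triple with $d\ge2$, the case $d=1$ being trivial, and put

$$
f(t)=|\mathrm{Tr}\,\pi^{it}|^2/d^2 . \tag{15}
$$

If $f(t_\ell)\to1$, the eigenvalues of $\pi^{it_\ell}$ approach one another, so the maps $X\mapsto X_{t_\ell}$ converge to the identity.

Take a clock with prior $\tau=\pi\otimes\mathbb 1/2$. Let $E$ project onto the uniform superposition of an eigenbasis of $\tau$, and let $\Psi$ be the measurement $\{E,\mathbb 1-E\}$. Then $\mathrm{Tr}[EE_t]=f(t)$ and $q:=\mathrm{Tr}[E\tau]=1/(2d)$.

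The scheme contains some retrieval $\tilde\Psi$ of $\Psi$. By the Observation, $\tilde\Psi\Psi=\Psi^*\Psi$. Consequently

$$
w(t):=q\,\langle E_t,\tilde\Psi\Psi E_t\rangle_\tau=f(t)^2+\frac{(1-f(t))^2}{2d-1}\le f(t)+\frac{1-f(t)}3 ,
$$

and $q\|\Psi E\|^2_{\Psi\tau}=w(0)=1$.

Tensor the given triple with $\ell$ clocks, and apply Eq. (14) to $X\otimes E^{\otimes\ell}$ with $X$ Hermitian:

$$
\sup_t\ \langle X_t,KX_t\rangle_\pi\,w(t)^\ell\ge\|\Phi X\|_\sigma^2 .
$$

Suppose that $\Phi X\ne0$, and choose $t_\ell$ attaining the supremum up to $1/\ell$. The first factor is bounded, so $w(t_\ell)\to1$. Then $f(t_\ell)\to1$ and $X_{t_\ell}\to X$. Since $w\le1$, the limit gives Eq. (4). If $\Phi X=0$, Eq. (4) follows from $K\succeq0$. Self-adjointness extends the inequality to complex $X$. ∎

Outperforming the Petz map state by state, in the sense of (d), and obeying the recoverability inequality, in the sense of (b), are thus the same requirement on a scheme.

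## 5 The quantum relative entropy of recovery

The Lüders example shows that Eq. (2) is strictly more demanding than Eq. (3) for quantum systems. Call a retrieval *entropic* if all extensions of its triple obey Eq. (2) on all states.

**Theorem 5.**

*(i) If $\tilde\Phi$ is entropic, then $K$ is covariant and the triple is dominant.*

*(ii) Let $\tilde\Phi$ be the Petz map, a rotated Petz map, or any average of rotated Petz maps. Then $\tilde\Phi$ is entropic if and only if $\Phi$ is covariant.*

*(iii) Let $\Gamma$ be a channel that is invertible as a linear map, and let $\sigma=\Gamma\pi$. For all sufficiently small $\varepsilon>0$, the channel*

$$
\Phi(X)=(1-\varepsilon)\,\mathrm{Tr}[X]\,\sigma+\varepsilon\,\Gamma(X)
$$

*has an entropic retrieval of the form $\tilde\Phi(Y)=(1-c)\,\mathrm{Tr}[Y]\,\pi+c\,\Gamma^{-1}(Y)$.*

The proof is given in Appendix C. The "if" direction of (ii) is a direct consequence of Ref. [8].

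If $\Gamma$ is not covariant, then neither is the channel $\Phi$ in (iii). For such a channel, the Petz map and all its rotations and averages violate Eq. (2) on some extension. A different state retrieval map obeys it on every extension and every input.

## 6 Conclusions

We asked which retrieval maps, applied independently to many systems, have an error bounded by the loss of relative entropy. For classical maps, and for quantum channels with a maximally mixed prior and the error measured by fidelity, they are exactly the state retrieval maps of Ref. [1] whose forth-and-back map lies above that of Bayes or Petz. For general quantum priors the same condition characterises retrieval schemes tested on stationary states. Detailed balance and positivity of the spectrum need not be postulated, because the entropy bound implies them.

Three questions are not settled here. First, when $K$ is not covariant we do not characterise the validity of Eq. (3) on non-stationary states. Dominance does not suffice there, as the counterexample of Ref. [9] shows. Second, the conditions in Theorem 5(i) are necessary but not sufficient, by the Lüders example, and a full description of entropic retrievals is missing. Third, our necessity results concern retrievals that act on each copy separately, and they do not constrain collective ones.

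## A The bound on non-stationary states

We prove Theorem 2(ii). Write $\mathbb M$ for the time average $\lim_{T\to\infty}\frac1{2T}\int_{-T}^T\mathrm dt$. The map $X\mapsto\mathbb M X_t$ is the pinching onto the eigenspaces of the prior. The first step below follows the asymptotic pinching method of Refs. [6, 8].

**Two independent rotations.** Let $\omega$ be any state, and put $\rho_n=\mathbb M\,\omega_t^{\otimes n}$. This state is stationary. The prior $\pi^{\otimes n}$ has at most $(n+1)^d$ distinct eigenvalues, so the pinching inequality gives $\omega^{\otimes n}\le(n+1)^d\rho_n$. Eq. (11) for the $n$-th tensor power then yields

$$
-\log F(\rho_n,K^{\otimes n}\rho_n)\le n\Delta(\omega)+2d\log(n+1).
$$

The permutation-invariant Hermitian operators form a real space of dimension at most $m=(n+1)^{d^2}$. By Carathéodory's theorem, $\rho_n$ is a mixture of at most $m$ states $\xi^{\otimes n}$, with each $\xi$ in the closure of the orbit $\{\omega_t\}$.

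The function $\sqrt F$ is subadditive in each argument, because $\mathrm{Tr}\sqrt{A+B}\le\mathrm{Tr}\sqrt A+\mathrm{Tr}\sqrt B$ for $A,B\ge0$. Hence

$$
F(\rho_n,K^{\otimes n}\rho_n)\le m^2\sup_{s,t}F(\omega_s,K\omega_t)^n .
$$

Letting $n\to\infty$, we find that every dominant triple satisfies

$$
\sup_{s,t}F(\omega_s,K\omega_t)\ge e^{-\Delta(\omega)} . \tag{16}
$$

**Synchronising the rotations.** Adjoin $\ell$ idle systems with prior $\pi$, each prepared in the uniform superposition of an eigenbasis of $\pi$. The extended triple is dominant and $\Delta$ is unchanged. With $f$ as in Eq. (15), Eq. (16) becomes

$$
\sup_{s,t}F(\omega_s,K\omega_t)\,f(s-t)^\ell\ge e^{-\Delta(\omega)} .
$$

Choose $(s_\ell,t_\ell)$ attaining the supremum up to $1/\ell$. Then $f(s_\ell-t_\ell)\to1$, so $\omega_{s_\ell}-\omega_{t_\ell}\to0$. Since $f\le1$ and $F$ is uniformly continuous on pairs of states, Eq. (9) follows. ∎

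## B Proof of Lemma 2

We use the following fact repeatedly. If $h$ is a real trigonometric polynomial, with arbitrary real frequencies, then

$$
\lim_{k\to\infty,\ k\text{ even}}(\mathbb M\,h^k)^{1/k}=\sup_t|h(t)|\ge|h(0)| . \tag{17}
$$

Indeed, $h$ extends continuously to a compact group in which the image of $\mathbb R$ is dense, and $\mathbb M$ is the Haar integral on that group.

**Expansion around the prior.** Let $\mathcal P_\sigma$ be the pinching for $\sigma$, and let $X$ be Hermitian, traceless and stationary. For $\rho=\pi+\varepsilon X$ we have $\langle\rho,K\rho\rangle_\pi=1+\varepsilon^2\langle X,KX\rangle_\pi$. By data processing,

$$
D(\Phi\rho\|\sigma)\ge D(\mathcal P_\sigma\Phi\rho\|\sigma)=\tfrac{\varepsilon^2}{2}\|\mathcal P_\sigma\Phi X\|^2_\sigma+O(\varepsilon^3).
$$

Thus Eq. (8) gives

$$
2\langle X,KX\rangle_\pi\ge\|\mathcal P_\sigma\Phi X\|_\sigma^2 . \tag{18}
$$

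As in Theorem 1, the trace condition can be dropped. The same inequality holds for every extension.

**Removing stationarity.** Decompose a Hermitian $X$ into mutually orthogonal modes $X^{(\nu)}$, with $(X^{(\nu)})_t=e^{i\nu t}X^{(\nu)}$. For a given $\nu$, take a qubit ancilla with prior $\mathrm{diag}(\tau_0,\tau_1)$, where $\tau_0/\tau_1=e^{-\nu}$. The matrix

$$
X^{(\nu)}\otimes|0\rangle\langle1|+\text{h.c.}
$$

is then stationary. Insert it into Eq. (18) for this extension and cancel the common factor $2/\sqrt{\tau_0\tau_1}$:

$$
2\,\mathrm{Re}\langle X^{(\nu)},KX^{(\nu)}\rangle_\pi\ge\|(\Phi X^{(\nu)})^{(\nu)}\|_\sigma^2 .
$$

On the right, the outer mode refers to the flow of $\sigma$. For $\pi=\mathbb 1/d$ only $\nu=0$ occurs, and Eq. (18) gives this directly without an ancilla.

Sum over $\nu$, and apply the result to the $k$-th tensor power. For all Hermitian $X$ on $k$ copies,

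$$
2\langle X,M_kX\rangle\ge\|N_kX\|^2,\qquad M_k=\mathbb M\,K_t^{\otimes k},\quad N_k=\mathbb M\,\Phi_t^{\otimes k}. \tag{19}
$$

From here on we regard all maps as operators between the real Hilbert spaces of Hermitian matrices. The space for $k$ copies is the $k$-th real tensor power of the space for one copy.

**Detailed balance and positivity.** By Eq. (19), $S_k=(M_k+M_k^*)/2$ is positive semidefinite. Its trace is $(\mathrm{Tr}\,K)^k$, and in particular $\mathrm{Tr}\,K\ge0$.

Choose an orthogonal operator $O$ with $\mathrm{Tr}[OK]=\|K\|_1$, the sum of the singular values of $K$. For even $k$,

$$
(\mathrm{Tr}\,K)^k\ge\mathrm{Tr}[O^{\otimes k}S_k]=\tfrac12\,\mathbb M\big((\mathrm{Tr}[OK_t])^k+(\mathrm{Tr}[OK_t^*])^k\big)\ge\tfrac12\,\mathbb M\,(\mathrm{Tr}[OK_t])^k .
$$

Eq. (17) gives $\mathrm{Tr}\,K\ge\|K\|_1$. This is possible only if the left and right singular vectors of $K$ coincide for every non-zero singular value. Hence $K$ is self-adjoint and positive semidefinite.

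**The trace inequality.** Take the trace of Eq. (19) and use the Cauchy–Schwarz inequality:

$$
2(\mathrm{Tr}\,K)^k\ge\mathrm{Tr}[N_k^*N_k]\ge\frac{\big(\mathbb M\,(\mathrm{Tr}[\Phi^*\Phi_t])^k\big)^2}{(\mathrm{Tr}[\Phi^*\Phi])^k}.
$$

By Eq. (17), $\mathrm{Tr}\,K\ge\mathrm{Tr}[\Phi^*\Phi]=\mathrm{Tr}\,K_P$.

**Eq. (14).** The case $\Phi X=0$ follows from positivity. Otherwise, insert $X^{\otimes k}$ into Eq. (19) and use the Cauchy–Schwarz inequality again:

$$
2\sup_t\langle X_t,KX_t\rangle_\pi^k\ge\|N_kX^{\otimes k}\|^2\ge\frac{\big(\mathbb M\,\langle\Phi X,\Phi_tX\rangle_\sigma^k\big)^2}{\|\Phi X\|_\sigma^{2k}} .
$$

Taking $k$-th roots and applying Eq. (17) gives Eq. (14). ∎

## C Proof of Theorem 5

For $\eta>0$ and Hermitian $Y$, define the Kubo–Mori form

$$
g_\eta(Y)=\int_0^\infty\mathrm{Tr}[Y(\eta+u)^{-1}Y(\eta+u)^{-1}]\,\mathrm du=\sum_{i,j}|Y_{ij}|^2\,\frac{\log\eta_i-\log\eta_j}{\eta_i-\eta_j}.
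$$

The sum is taken in an eigenbasis of $\eta$, and the quotient is read as $1/\eta_i$ when $\eta_i=\eta_j$. The form is decreasing in $\eta$ and homogeneous of degree $-1$ in $\eta$. For traceless $Y$ and $Y'$,

$$
D(\eta+\varepsilon Y\|\eta+\varepsilon Y')=\tfrac{\varepsilon^2}2\,g_\eta(Y-Y')+O(\varepsilon^3).
$$

**Part (i).** Let $\tau=\mathrm{diag}(1-\delta,\delta)$ and $Y=X\otimes|0\rangle\langle1|+\text{h.c.}$, where $X$ is any complex matrix. Expanding Eq. (2) around $\pi\otimes\tau$ gives

$$
g_{\pi\otimes\tau}\big(Y-(K\otimes\mathrm{id})Y\big)\le g_{\pi\otimes\tau}(Y)-g_{\sigma\otimes\tau}\big((\Phi\otimes\mathrm{id})Y\big).
$$

Put $(X,X')_\pi=\mathrm{Tr}[X^\dagger\pi^{-1}X']$. As $\delta\to0$,

$$
\frac{g_{\pi\otimes\tau}(Y)}{2\log(1/\delta)}\longrightarrow(X,X)_\pi ,
$$

and the other two terms behave in the same way. Dropping the non-negative term $(KX,KX)_\pi$, we obtain $2\,\mathrm{Re}(X,KX)_\pi\ge(\Phi X,\Phi X)_\sigma$.

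This also holds for all tensor powers. As in Theorem 1, it follows that $(X,KX)_\pi$ is real and that

$$
(X,KX)_\pi\ge(\Phi X,\Phi X)_\sigma . \tag{20}
$$

Covariance now follows by a standard argument [22]. Let $L$ and $R$ denote left and right multiplication by $\pi$. Reality of the form says that $K=LK^\dagger L^{-1}$. Since $K$ preserves Hermiticity, also $K=RK^\dagger R^{-1}$. So $K$ commutes with $LR^{-1}$, and it is covariant. Finally, Eq. (2) implies Eq. (3), so Theorem 3(ii) gives dominance.

**Part (ii).** Suppose that $\tilde\Phi$ is entropic. In eigenbases of $\pi$ and $\sigma$, put $c_{ab,ij}=|\langle a|\Phi(|i\rangle\langle j|)|b\rangle|^2$, so that $c_{ab,ij}=c_{ba,ji}$. Summing Eq. (20) over the orthonormal basis $\sqrt{\pi_i}\,|i\rangle\langle j|$ gives

$$
\mathrm{Tr}\,K\ge\sum c_{ab,ij}\,\frac12\Big(\frac{\pi_i}{\sigma_a}+\frac{\pi_j}{\sigma_b}\Big).
$$

On the other hand, $K$ is an average of maps $\Phi_t^*\Phi$. The Cauchy–Schwarz inequality gives

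$$
\mathrm{Tr}\,K\le\mathrm{Tr}[\Phi^*\Phi]=\sum c_{ab,ij}\sqrt{\frac{\pi_i\pi_j}{\sigma_a\sigma_b}} .
$$

The arithmetic and geometric means must therefore agree, so $\pi_i/\pi_j=\sigma_a/\sigma_b$ whenever $c_{ab,ij}\neq0$. This is the covariance of $\Phi$.

For the converse we use Corollary 4.2 of Ref. [8]. It states that, for every channel and prior, a fixed average $\mathcal R$ of rotated Petz maps satisfies $D_{\rm meas}(\rho\|\mathcal R\Phi\rho)\le\Delta(\rho)$ for all $\rho$, where $D_{\rm meas}$ is the measured relative entropy. For a covariant channel, $\mathcal R$ is the Petz map.

Apply this to $n$ copies of $\rho$, and use $\frac1nD_{\rm meas}(\rho^{\otimes n}\|\eta^{\otimes n})\to D(\rho\|\eta)$ [23]. This gives Eq. (2). Extensions of covariant channels are covariant, so the Petz map is entropic.

**Part (iii).** The map $Y\mapsto\mathrm{Tr}[Y]\pi$ has a positive definite Choi matrix, and $\Gamma^{-1}$ preserves trace and Hermiticity. We can therefore fix $c\in(0,1)$ such that $\tilde\Phi$ is a channel. With $\lambda=c\varepsilon$,

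$$
K(X)=\lambda X+(1-\lambda)\,\mathrm{Tr}[X]\,\pi .
$$

This is the Petz forth-and-back map of the erasure channel $\mathcal E(X)=\lambda X\oplus(1-\lambda)\mathrm{Tr}[X]$, which is covariant. By part (ii), Eq. (2) holds on every extension if $\Delta$ is computed for $\mathcal E$. It remains to show that replacing $\mathcal E$ by $\Phi$ can only increase $\Delta$.

We replace one tensor factor at a time. It suffices to prove, for every state $\omega$ of the system and an ancilla $B$ with full-rank prior $\tau$, that

$$
D\big((\Phi\otimes\mathrm{id})\omega\,\|\,\sigma\otimes\tau\big)\le D\big((\mathcal E\otimes\mathrm{id})\omega\,\|\,\mathcal E\pi\otimes\tau\big). \tag{21}
$$

Define

$$
\alpha=(\Gamma\otimes\mathrm{id})\omega,\qquad\beta=\sigma\otimes\omega_B,\qquad\beta_s=(1-s)\beta+s\alpha,\qquad h(s)=D(\beta_s\|\beta).
$$

The left side of Eq. (21) equals $D(\omega_B\|\tau)+h(\varepsilon)$. The right side equals $D(\omega_B\|\tau)+\lambda D(\omega\|\pi\otimes\omega_B)$, which is at least $D(\omega_B\|\tau)+\lambda h(1)$ by data processing. So we need $h(\varepsilon)\le c\varepsilon\,h(1)$.

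We compare $h$ with the Kubo–Mori form, as in Ref. [24]. Restrict $B$ to the support of $\omega_B$. Then $\alpha\le d\,\mathbb 1\otimes\omega_B\le C\beta$, where $C=d\,\|\sigma^{-1}\|$. It follows that $(1-s)\beta\le\beta_s\le C\beta$.

We have $h(0)=h'(0)=0$ and $h''(s)=g_{\beta_s}(\alpha-\beta)$. With $G=g_\beta(\alpha-\beta)$, this gives

$$
\frac GC\le h''(s)\le\frac G{1-s}\qquad(0\le s<1).
$$

Integrating twice,

$$
h(\varepsilon)\le\frac{\varepsilon^2G}{2(1-\varepsilon)}\le\frac{C\varepsilon^2}{1-\varepsilon}\,h(1).
$$

The right side is at most $c\varepsilon\,h(1)$ when $\varepsilon\le c/(C+c)$. This threshold does not depend on $B$, $\tau$ or $\omega$, which completes the proof. ∎
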